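# Risk-Monotonicity without the Order of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhammedi's wrapper makes the risk of a learner decrease with every new sample, with high probability and at almost no statistical cost. It does so by scanning the samples in the order in which they arrived. We ask what happens when that order is unavailable, as when a model is retrained from scratch on a stored dataset. Risk monotonicity remains achievable, but at a polynomial price. For binary classification with $2^d$ hypotheses, $n$ samples and failure probability $\delta$, we show that the optimal excess risk of an order-invariant, risk-monotonic algorithm is, up to logarithmic factors,
$$\min\Big\{1,\ \frac{d}{\delta\sqrt n},\ \Big(\frac dn\Big)^{1/4}+\frac1{\delta\sqrt n}\Big\}.$$
For fixed $\delta$, the sample complexity therefore rises from $d/\epsilon^2$ to $\min\{d^2/\epsilon^2,\,d/\epsilon^4\}$. The fourth-root rate is attained for every class of VC dimension $d$, including classes that have no replicable learner, and for fixed $\delta$ it is attained without a random seed.

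## 1 Introduction

More data can make a learning algorithm worse, even when the algorithm is the Empirical Risk Minimizer (ERM) [11]. Mhammedi [13] gave a general remedy. His wrapper keeps an incumbent predictor and, on each prefix of the sample, replaces it only if a statistical test certifies an improvement. With probability $1-\delta$, the risk never increases after a short burn-in. For a class of $2^d$ hypotheses the excess risk is $O\big(\sqrt{(d+\ln(\ln n/\delta))/n}\big)$, nearly that of ERM.

The wrapper gives up a property that ERM, regularized ERM, Gibbs posteriors and bagging all share. Their output is determined by the dataset, whereas the output of the wrapper depends on the order of the data. Two parties with the same records may obtain different models, and reshuffling the records between updates voids the guarantee. The discussion in [13, Section 5] leaves open whether the greedy loop can be avoided. We consider a statistical form of this issue:

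> *Can an algorithm that ignores the order of its data be risk-monotonic, and at what price?*

For monotonicity of the *expected* risk there is nothing to ask, since averaging over all orderings leaves the expected risk unchanged. Averaging does not preserve the sample-path guarantee of [13].

**Contributions.** We determine the price for finite classes, up to logarithmic factors, jointly in $d$, $n$ and $\delta$ (Theorem 5). The lower bound (Theorem 6) covers improper algorithms, and algorithms that reuse an arbitrarily long random seed at every retraining. It shows that the order of the data is necessary both for the rate $\sqrt{d/n}$ and for a logarithmic dependence on $1/\delta$.

Two algorithms together match this bound. The first handles finite classes under any bounded loss (Theorem 7). The second handles all VC classes (Theorem 8) and can be run without a seed (Theorem 9).

**Approach Overview.** The lower bound compares two estimates of how far the predictions travel between sample sizes $n$ and $2n$. A monotonic learner with excess risk $\epsilon$ can travel at most about $\epsilon\sqrt{dn}$, because each move must bring a gain larger than the uncertainty about its effect. An order-invariant learner must travel about $d/\epsilon$, because it is as sensitive to its last sample as to its first. The main difficulty is that all this travel could occur on the rare paths where monotonicity fails. We limit their contribution with a reverse-martingale argument.

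For the fourth-root upper bound, note that a new label typically changes the risk of a symmetric learner by about $1/t$. These changes are not summable, so a fixed schedule of decreasing regularization cannot offset them. We use a bagged predictor whose harmful changes are accounted for by an observable potential. We then normalize it through a level set of that potential, which cancels those changes to first order.

**Related Works.** Wrappers that are monotonic in high probability appear in [16, 13], and both use the order of the data. Pestov [14] and Bousquet et al. [4] obtained monotonicity in expectation for classification. From [4] we borrow the idea of mixing with random guessing and withdrawing that mixture gradually.

Replicable algorithms [10] return the same output on independent samples when they share a seed. Finite classes can be learned replicably with a number of samples quadratic in $\ln|\mathcal H|$ [5], and [9] proves bounds of the form $d^2/(\delta^2\epsilon^2)$ for a relaxed notion. Our first algorithm combines the loop of [13] with random thresholds and correlated sampling from this literature. Replicability cannot give our other results. A monotonic learner need not reproduce its output, and even thresholds have no replicable learner [2, 5].

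Our proofs also use the Beta-prior fingerprinting identity [15], forecasters defined by differences of a potential [6], and the conversion of leave-one-out bounds into exponential bounds from [1].

**Outline.** Section 2 fixes the setting. Section 3 states the two inequalities behind our results, and Section 4 presents the algorithms and rates. Section 5 lists what remains open. Appendices A–C contain the proofs, and Appendix D removes the seed.

## 2 Preliminaries

**Setting and Notation.** The samples $Z_t=(X_t,Y_t)\in\mathcal X\times\{\pm1\}$ are i.i.d. from a distribution $D$, and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. We identify a randomized classifier with its mean prediction $f:\mathcal X\to[-1,1]$. Its zero-one risk is
$$L(f)=\tfrac12(1-V(f)),\qquad V(f):=\mathbf E[Yf(X)].$$
We write $V_\star:=\sup_{h\in\mathcal H}V(h)$, so the excess risk of $f$ is $(V_\star-V(f))/2$. The function $f=0$ is random guessing.

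An algorithm maps $Z_{1:t}$ and a seed $\omega$ to a classifier $f_t$. The seed is independent of the data and is the same for all $t$. We make the usual measurability assumptions.

**Definition 1 (Risk Monotonicity [13]).** An algorithm is *$(\delta,N)$-risk-monotonic* if, for every $D$, with probability at least $1-\delta$ we have $L(f_t)\le L(f_{t-1})$ for all $t\ge N$.

**Definition 2 (Order Invariance).** An algorithm is *order-invariant* if $f_t$ is a function of $\omega$ and the multiset $S_t:=\{Z_1,\dots,Z_t\}$.

The quantity we study is
$$\mathcal R(d,n,\delta):=\sup_{|\mathcal H|\le2^d}\ \inf_{\text{algorithm}}\ \sup_D\ \Big(\mathbf E[L(f_n)]-\min_{h\in\mathcal H}L(h)\Big),$$
where the infimum is over order-invariant, $(\delta,1)$-risk-monotonic algorithms.

**Additional useful definitions.** *Epoch* $k\ge0$ consists of the times $n_k\le t<2n_k$, where $n_k:=2^k$. We write $k(t)$ for the epoch of $t$ and set
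$$\delta_k:=\frac{\delta}{4(k+1)^2},\qquad \lambda_k:=\ln\frac{16n_k}{\delta},\qquad \gamma_k:=\lambda_k^{3/2}\Big(\frac d{n_k}\Big)^{1/4}.$$
Note that $\sum_k\delta_k\le\delta/2$. The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\ln(2n)$. We write $x_-:=\max\{-x,0\}$.

## 3 New Inequalities for Order-Invariant Learners

### 3.1 Accurate learners must move

Let $X$ be uniform on $\{1,\dots,d\}$ with $\mathbf E[Y\mid X=i]=\theta_i$, and let $\mathcal H$ shatter these points. Then
$$V(f)=\frac1d\sum_i\theta_if(i),\qquad V_\star=\frac1d\sum_i|\theta_i|.$$
For $\alpha\in(0,1/2]$, define $a$ by $2a+1=\alpha^{-2}$. Draw the $\theta_i$ independently with density proportional to $(1-\theta^2)^{a-1}$ on $[-1,1]$. Let $\mathcal F_t:=\sigma(\omega,Z_{1:t})$ and $\Delta_t:=f_t(X_t)-f_{t-1}(X_t)$. Probabilities in the next statement include the draw of $\theta$.

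**Proposition 3 (Movement Inequality).** *Let $\delta\le2^{-10}$. Suppose that an order-invariant algorithm satisfies $\mathbf E[V_\star-V(f_n)]\le\alpha/8$, and that $V(f_n)\le\dots\le V(f_{2n})$ with probability at least $1-\delta$. Then every $(\mathcal F_t)$-stopping time $\tau>n$ with $\mathbf P[\tau\le2n]\le4\delta$ satisfies*
$$\mathbf E\sum_{t=n+1}^{\tau\wedge2n}|\Delta_t|\ \ge\ \frac d{48\alpha}-6\delta\sqrt n.$$

The stopping time lets us discard the paths on which the learner misbehaves, at a cost of order $\delta\sqrt n$.

### 3.2 The effect of one sample on a bagged forecaster

Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Given $T=((x_i,y_i))_{i\le j}$ and $\rho\in[0,1]$, draw independent signs $\sigma_i$ with means $\rho y_i$, and define
$$\phi_\rho(T):=\mathbf E_\sigma\max_{h\in\mathcal H}\sum_i\sigma_ih(x_i),\qquad \phi^\pm_\rho(T,x):=\mathbf E_\sigma\max_{h\in\mathcal H}\Big(\sum_i\sigma_ih(x_i)\pm h(x)\Big).$$
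Our basic forecaster is
$$a_\rho(T)(x):=\tfrac12\big(\phi_\rho^+(T,x)-\phi_\rho^-(T,x)\big)\in[-1,1].$$

Fix an epoch $k$ with $\gamma_k\le1$, and let $m:=\lceil\sqrt{dn_k}\rceil\le n_k$. For an $m$-tuple $T$, let $T_j$ denote its first $j$ entries. Let $\mathbb U_t[K]$ be the average of $K(T)$ over all ordered $m$-tuples drawn without replacement from $Z_{1:t}$. Define
$$\Phi_t(\rho):=\mathbb U_t\Big[\frac1m\sum_{j=1}^m\frac{\phi_\rho(T_j)}j\Big],\qquad F_{t,\rho}:=\mathbb U_t\Big[\frac1m\sum_{j=1}^ma_\rho(T_{j-1})\Big],$$
$$W_t:=\Phi_t(1),\qquad G_t(\rho):=V(F_{t,\rho})-\Phi_t'(\rho).$$
All four quantities are order-invariant. Only the generalization gap $G_t$ is unobservable. Below, integrals are over $\rho\in[0,1/2]$, and $\Delta\Phi_t:=\Phi_{t+1}-\Phi_t$ and $\Delta G_t:=G_{t+1}-G_t$ are computed with the same $m$. Let $w_k:=C_1\sqrt{\lambda_k/n_k}$ for a large absolute constant $C_1$.

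**Proposition 4 (One-Step Inequality).** *There is an event $\mathcal E_k$ of probability at least $1-\delta_k/n_k$ on which, for all $t$ in epoch $k$,*

- *(a) $|W_t-\mathbf EW_t|\le w_k$ and $\sup_{\rho\in[0,1]}|\Phi_t(\rho)-\rho V_\star|\le C\gamma_k$;*
- *(b) $\int|G_t|\le C\gamma_k^2$;*
- *(c) $\int(|\Delta\Phi_t|+|\Delta G_t|)\le C/t$;*
- *(d) $\int(\Delta\Phi_t+\rho\,\Delta G_t)_-\le C\gamma_k/t$.*

The important part is (d). Each of the two increments can have size $1/t$, but their combination can be negative only by about $\gamma_k/t$, which is summable.

## 4 Order-Invariant Risk Monotonicity

Let
$$r(d,n,\delta):=\min\Big\{1,\ \frac d{\delta\sqrt n},\ \Big(\frac dn\Big)^{1/4}+\frac1{\delta\sqrt n}\Big\}.$$

**Theorem 5 (The Price of Order Invariance).** *For all integers $d,n\ge1$ and all $\delta\in(0,2^{-10}]$,*
$$c\cdot r(d,n,\delta)\ \le\ \mathcal R(d,n,\delta)\ \le\ C\ln^{5/2}(2n)\cdot r(d,n,\delta).$$

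This follows from the next three theorems. We begin with the lower bound, which holds for every class of a given VC dimension and tolerates any burn-in of length up to $n$.

**Theorem 6 (Lower Bound).** *Let $\mathcal H$ shatter $d\ge1$ points and let $\delta\le2^{-10}$. Every order-invariant, $(\delta,n+1)$-risk-monotonic algorithm has worst-case expected excess risk at least $c\cdot r(d,n,\delta)$ at sample size $n$.*

Even with two hypotheses, a small constant excess risk thus requires $\Omega(\delta^{-2})$ samples. With access to the order, $O(\ln(1/\delta))$ samples suffice [13].

Our first algorithm reruns a greedy loop from the start, using the whole current dataset in every iteration. The seed makes each decision agree, with high probability, with the one that the true risk would produce. Let $\widehat L_t$ be the empirical risk and $\beta_k:=\delta_k\sqrt{n_k}/C_2$, for a large absolute constant $C_2$.

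> **Algorithm 1 (Replay).**
> *Input:* $S_t$, a fixed $h_0\in\mathcal H$, and a seed of independent variables $\xi_{k,h}\sim\mathrm{Exp}(1)$ and $U_k\sim\mathrm{Unif}[0,1]$.
> 1. Set $\hat h=h_0$. If $t=0$, return $\hat h$.
> 2. For $k=0,\dots,k(t)$:
>    - let $g_k$ minimize $\xi_{k,h}\exp(\beta_k\widehat L_t(h))$ over $h\in\mathcal H$;
>    - if $\widehat L_t(g_k)\le\widehat L_t(\hat h)-U_k/\beta_k$, set $\hat h=g_k$.
> 3. Return $\hat h$.

**Theorem 7 (Finite Classes).** *For finite $\mathcal H$ and $\delta\in(0,1)$, Algorithm 1 is order-invariant and $(\delta,1)$-risk-monotonic. Its expected excess risk is*
$$O\Big(\frac{\ln(2|\mathcal H|)\ln^2(2n)}{\delta\sqrt n}\Big).$$
*This holds for any loss $\ell$ with values in $[0,1]$ and any process with $\mathbf E[\ell(h,Z_t)\mid Z_{1:t-1}]=L(h)$ for all $h$ and $t$.*

We now turn to VC classes. We assume that $\mathcal H$ contains the two constant classifiers. Adding them raises the VC dimension by at most two and cannot decrease $V_\star$.

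Fix a smooth function $\kappa\ge0$, supported in $(0,1)$, with $\int_0^1u\kappa(u)\,du=1$. For a function $\psi$ of $\rho\in[0,1/2]$ and $s\in I:=[1/16,1/2]$, let
$$\mathcal S[\psi](s):=\int_0^1\kappa(u)\psi(su)\,du,\qquad P_t:=\mathcal S[\Phi_t].$$
We divide epochs into *blocks*. For now each epoch is a single block, and $\zeta_k:=2w_k/\delta_k$. Appendix D changes these two choices. For a large absolute constant $A$, define
$$\eta_k:=\gamma_k+\zeta_k,\qquad c_t:=A\sum_{u\ge t}\eta_{k(u)}\Big(\frac1u+\mathbb I\{u\text{ is the last time of a block}\}\Big).\tag{1}$$
The number $c_t$ is a reserve of accuracy that the algorithm withholds and releases over time.

> **Algorithm 2 (Normalized Bagging).**
> *Input:* $S_t$ and a seed $U\sim\mathrm{Unif}[0,1]$. Let $k=k(t)$.
> 1. If $t=0$ or $\gamma_k>1$, return $0$.
> 2. Set $B_t=\min\{1/2,\ \zeta_k\lfloor W_t/\zeta_k+U\rfloor\}$. If $B_t<2c_t$, return $0$.
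> 3. Find $s_t\in I$ such that $P_t(s_t)=B_t/4$.
> 4. Return $\displaystyle f_t=\frac{B_t-c_t}{4s_t^2P_t'(s_t)}\;\mathcal S[\rho F_{t,\rho}](s_t)$.
>
> If Step 3 has no unique solution, or Step 4 does not define a function into $[-1,1]$, return $0$.

**Theorem 8 (VC Classes).** *Let $\mathcal H$ have VC dimension at most $d$ and let $\delta\in(0,1)$. Algorithm 2 is order-invariant and $(\delta,1)$-risk-monotonic. Its expected excess risk is*
$$O\Big(\ln^{5/2}\Big(\frac{2n}\delta\Big)\cdot\Big[\Big(\frac dn\Big)^{1/4}+\frac1{\delta\sqrt n}\Big]\Big).$$

In [13], an algorithm is a map from samples to distributions over predictors, with no seed. The fourth-root rate can also be attained by such a map.

**Theorem 9 (No Seed).** *For every class of VC dimension at most $d$ and every $\delta\in(0,1)$, there is an order-invariant, $(\delta,1)$-risk-monotonic algorithm that uses no seed and has expected excess risk $\widetilde O(\delta^{-2}(d/n)^{1/4})$.*

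Consequently, for fixed $\delta\le2^{-10}$ and $d\le n\le d^3$, the optimal rate is $(d/n)^{1/4}$ up to logarithmic factors for *every* class of VC dimension $d$, with or without a seed.

## 5 Discussion and Future Work

For i.i.d. data, the multiset $S_t$ is a sufficient statistic, so the order says nothing about the distribution. It does tell a learner what it returned in the past. Our results show that this information is worth a polynomial factor in the sample size, and that a shared seed cannot replace it.

Several points remain open. We have not optimized the logarithmic factors, and we do not know the best dependence on $\delta$ without a seed. For infinite VC classes our bounds match only when $n\lesssim d^3/\delta^4$. Finally, Algorithm 2 is improper and averages over all subsamples, so it establishes a statistical rate and is not an efficient procedure.

## A Technical Results

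Besides the inequalities of Azuma and McDiarmid, we use the following standard facts.

**Lemma 10.**

1. *If $\mathcal H$ has VC dimension at most $d$ and the $\varepsilon_i$ are independent uniform signs, then $\mathbf E\max_h|\sum_{i\le j}\varepsilon_ih(x_i)|\le C\sqrt{dj}$ for all $x_1,\dots,x_j$.*
2. *A log-concave real variable $\xi$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $\mathbf P[\xi\le\mathbf E\xi]\ge1/e$. Hence $\mathbf P[\xi<0]\le1/4$ implies $\mathbf E\xi\ge(1/e-1/4)\sigma\ge\sigma/9$.*
3. *For $p\ge2$, $t\ge m$ and $T\sim D^m$, we have $\|\mathbb U_t[K]-\mathbf EK\|_p\le C\sqrt{pm/t}\;\|K(T)-\mathbf EK\|_p$.*

For the first two parts, see [3, Chapter 13] and [12, Lemmas 5.4 and 5.5]. For the third, $\mathbb U_t[K]$ is an average of means of $\lfloor t/m\rfloor$ independent copies of $K$ [8]. Apply the Marcinkiewicz–Zygmund inequality to each mean.

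Write $T^{i\leftarrow z}$ for $T$ with its $i$th entry replaced by $z$. A uniformly random $m$-tuple from $Z_{1:t+1}$ has the index $t+1$ in any given position with probability $1/(t+1)$. Therefore, with $z=Z_{t+1}$,
$$\mathbb U_{t+1}[K]-\mathbb U_t[K]=\frac{\mathbb U_t[J_zK]}{t+1},\qquad J_zK(T):=\sum_{i=1}^m\big(K(T^{i\leftarrow z})-K(T)\big).\tag{2}$$

In the next lemma, $T+z$ and $T-z_i$ denote insertion and deletion.

**Lemma 11.** *For every $j$-tuple $T$, all examples $z=(x,y)$ and $z'$, and all $\rho\in[0,1]$:*

1. *$\rho y\,a_\rho(T)(x)\le\phi_\rho(T+z)-\phi_\rho(T)$, and $|\phi_\rho(T+z)-\phi_\rho(T)|\le1$.*
2. *$\partial_\rho\phi_\rho(T)=\sum_iy_i\,a_\rho(T-z_i)(x_i)$.*
3. *$|\phi_\rho(T)-\rho\phi_1(T)|\le C\sqrt{dj}$. If $T\sim D^j$, then $|\mathbf E\phi_\rho(T)-\rho jV_\star|\le C\sqrt{dj}$.*
4. *Let $\rho\le1/2$ and $b(T):=a_\rho(T+z)-a_\rho(T+z')$. Then $\sum_ib(T-z_i)(x_i)^2\le16/3$.*

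*Proof.* Averaging over the sign of the new example gives
$$\phi_\rho(T+z)=\tfrac12\big(\phi_\rho^+(T,x)+\phi_\rho^-(T,x)\big)+\rho y\,a_\rho(T)(x).$$
The first term is at least $\phi_\rho(T)$ by convexity of the maximum, and one example changes the maximum by at most $1$. This proves part 1. Part 2 follows by differentiating with respect to the mean of each $\sigma_i$ in turn. Part 3 follows from symmetrization and Lemma 10.1, applied first to the $\sigma_i$ and then to the sample.

For part 4, fix the signs $\sigma$ of $T$. Let $\Psi(\sigma)\in[-2,2]$ be the difference between the maxima for $T+z$ and $T+z'$, each averaged over the added sign. Since $\Psi$ is affine in $\sigma_i$,
$$\mathbf E_\sigma\Big[\Psi\cdot\frac{\sigma_i-\rho y_i}{\sqrt{1-\rho^2}}\Big]=\sqrt{1-\rho^2}\;b(T-z_i)(x_i).$$
The normalized signs are orthonormal. Bessel's inequality bounds the sum in part 4 by $4/(1-\rho^2)\le16/3$. ∎

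## B Proofs of the New Inequalities

**Proof of Proposition 3.** The prior satisfies $\mathbf E\theta_i^2=\alpha^2$ and $\mathbf E\theta_i^4\le3\alpha^4$. Hence $\|V_\star\|_2\le\alpha$, and Hölder's inequality gives $\mathbf EV_\star\ge\alpha/2$.

Let $p_t$ be the average of $\mathbb I\{\tau\le t\}$ over all orderings of $Z_{1:t}$. It is a function of $(\omega,S_t)$ alone. By exchangeability,
$$p_t=\mathbf P[\tau\le t\mid\mathcal G_t],\qquad \mathcal G_t:=\sigma(\theta,\omega,S_t,Z_{t+1},Z_{t+2},\dots),$$
and the $\sigma$-algebras $\mathcal G_t$ decrease. We study the order-invariant predictor $g_t:=(1-p_t^2)f_t$ for $n\le t\le2n$.

*Step 1: $g_t$ is accurate.* Let $\mathcal M$ be the event that $V(f_n)\le\dots\le V(f_{2n})$. Since $|V(f)|\le V_\star$ for every $f$,
$$V(g_t)\ge V(f_n)-2V_\star\mathbb I\{\mathcal M^c\}-p_t^2V_\star.$$
Using Cauchy–Schwarz and $\mathbf Ep_t^4\le4\delta$, we obtain
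$$\mathbf EV(g_t)\ge\frac\alpha2-\frac\alpha8-4\alpha\sqrt\delta\ge\frac\alpha4.$$

*Step 2: $g_t$ moves.* Let $t>n$ and $\mu_i(\theta):=\mathbf E[g_t(i)\mid\theta]$. Differentiating the likelihood gives
$$(1-\theta_i^2)\,\partial_i\mu_i=\mathbf E\Big[g_t(i)\sum_{j\le t}\mathbb I\{X_j=i\}(Y_j-\theta_i)\ \Big|\ \theta\Big].$$
Integration by parts against the prior gives $\mathbf E[(1-\theta_i^2)\partial_i\mu_i]=2a\,\mathbf E[\theta_i\mu_i]$. We sum over $i$. By order invariance the $t$ samples contribute equally, so
$$2ad\;\mathbf EV(g_t)=t\,\mathbf E\big[g_t(X_t)(Y_t-\theta_{X_t})\big].$$
The right side vanishes if $g_t$ is replaced by $g_{t-1}$. It is therefore at most $2t\,\mathbf E|g_t(X_t)-g_{t-1}(X_t)|$. Since $a\ge\alpha^{-2}/3$ and $t\le2n$, Step 1 yields
$$\sum_{t=n+1}^{2n}\mathbf E|g_t(X_t)-g_{t-1}(X_t)|\ge\frac d{24\alpha}.\tag{3}$$

*Step 3: the factor $1-p_t^2$ moves little.* We have
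$$|g_t(X_t)-g_{t-1}(X_t)|\le2(1-p_{t-1})|\Delta_t|+(p_t+p_{t-1})|p_t-p_{t-1}|.\tag{4}$$
By order invariance, $\Delta_t$ is $\mathcal G_{t-1}$-measurable. The first term thus has mean $2\mathbf E[\mathbb I\{\tau\ge t\}|\Delta_t|]$.

The variable $p_t$ is also $\mathcal G_{t-1}$-measurable, so
$$\mathbf E[p_tp_{t-1}]=\mathbf E[p_t\mathbb I\{\tau\le t-1\}]\ge\mathbf Ep_t^2-\mathbf P[\tau=t].$$
It follows that $\mathbf E(p_t-p_{t-1})^2\le\mathbf Ep_{t-1}^2-\mathbf Ep_t^2+2\mathbf P[\tau=t]$. As $p_n=0$, these terms sum to at most $8\delta$. Also $\sum_t\mathbf E(p_t+p_{t-1})^2\le16\delta n$. By Cauchy–Schwarz, the second terms of (4) have total mean at most $12\delta\sqrt n$. Combining this with (3) proves the claim. ∎

**Proof of Proposition 4.** We drop the index $k$. Let $K^\Phi$ be the kernel that defines $\Phi_t(\rho)$. By Lemma 11.2 and the symmetry of $\mathbb U_t$, we have $G_t(\rho)=\mathbb U_t[K^G]$, where
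$$K^G(T):=\frac1m\sum_{j=1}^m\Big(V(a_\rho(T_{j-1}))-y_j\,a_\rho(T_{j-1})(x_j)\Big).$$

We will bound moments of order $p:=\lambda\ge2$, uniformly in $\rho\le1/2$. By Minkowski's inequality these bounds pass to integrals over $\rho$. By Markov's inequality, a variable exceeds $e^{C}$ times its $L^p$ norm with probability at most $e^{-C\lambda}$. For large $C$, a union bound over the epoch then gives the stated probability.

*Part (a).* Changing one sample changes $W_t$ by at most $2/t$, so McDiarmid's inequality gives the first bound. Lemma 11.3 gives $\Phi_t(\rho)=\rho W_t+O(\sqrt{d/m})$ and $\mathbf EW_t=V_\star+O(\sqrt{d/m})$. The second bound follows since $\sqrt{d/m}\le\gamma$.

*Part (b).* For $T\sim D^m$, the kernel $K^G$ is an average of $m$ martingale differences bounded by $2$. Thus $\|K^G\|_p\le C\sqrt{p/m}$, and Lemma 10.3 gives $\|G_t(\rho)\|_p\le C\lambda/\sqrt t\le C\gamma^2$.

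*Parts (c) and (d).* Condition on $Z_{t+1}=z=(x,y)$ and use (2). Lemma 11.1 gives $|J_zK^\Phi|\le2$. For $j>i$, let $b_{ij}:=a_\rho(T_{j-1}^{i\leftarrow z})-a_\rho(T_{j-1})$. Then
$$J_zK^G=\frac1m\sum_{i=1}^m\Big(y_i\,a_\rho(T_{i-1})(x_i)-y\,a_\rho(T_{i-1})(x)+N_i\Big),\qquad N_i:=\sum_{j>i}\big(V(b_{ij})-y_jb_{ij}(x_j)\big).$$
Each $N_i$ is a sum of martingale differences. We first bound the fluctuations of these kernels and then their means.

*Fluctuations.* Fix $i$ and let $\xi_j:=b_{ij}(x_j)^2\le4$. Condition on $z_{1:i}$, on $z_{j+1:m}$, and on the multiset $\{z_{i+1},\dots,z_j\}$. This determines $\xi_{j+1},\dots,\xi_m$ and makes $z_j$ uniform on that multiset. Lemma 11.4, applied to $T_j-z_i$ with $z'=z_i$, shows that $\xi_j$ has conditional mean at most $16/(3(j-i))$. We use $e^u\le1+3u$ on $[0,1]$ and integrate out $j=i+1,i+2,\dots$ in turn:
$$\mathbf E\exp\Big(\sum_{j>i}\frac{\xi_j}{16}\Big)\le\prod_{j>i}\Big(1+\frac1{j-i}\Big)\le m.$$
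Next, apply $e^{u-u^2}\le1+u$, valid for $|u|\le1/2$, to $u=\mp y_jb_{ij}(x_j)/4$. Conditioning in the forward direction gives
$$\mathbf E\exp\Big(\pm\frac{N_i}4-\sum_{j>i}\frac{\xi_j}{16}\Big)\le1.$$
By Cauchy–Schwarz, $\mathbf Ee^{\pm N_i/8}\le\sqrt m$. Hence $\|N_i\|_p\le C(p+\ln m)\le C\lambda$. Lemma 10.3 now gives, for both $K\in\{K^\Phi,K^G\}$,
$$\big\|\mathbb U_t[J_zK]-\mathbf EJ_zK\big\|_p\le C\lambda^{3/2}\sqrt{m/t}\le C\gamma.\tag{5}$$

*Means.* Let $\bar F_\rho:=\mathbf EF_{t,\rho}$. Then $\mathbf EJ_zK^G=V(\bar F_\rho)-y\bar F_\rho(x)\in[-2,2]$. With (5) and $\gamma\le1$, this proves (c). By symmetry and Lemma 11.1,
$$\mathbf EJ_zK^\Phi=\frac1m\sum_{j=1}^m\mathbf E\big[\phi_\rho(T_{j-1}+z)-\phi_\rho(T_j)\big]\ge\rho y\bar F_\rho(x)-\frac{\mathbf E\phi_\rho(T_m)}m.$$
The terms that depend on $z$ cancel in the combination
$$\mathbf EJ_zK^\Phi+\rho\,\mathbf EJ_zK^G\ge-R(\rho),\qquad R(\rho):=\frac{\mathbf E\phi_\rho(T_m)}m-\rho V(\bar F_\rho).$$
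Summing Lemma 11.1 along $T_0,\dots,T_m$ shows that $R\ge0$.

Let $\bar\Phi:=\mathbf E\Phi_t$. Since $\mathbf EG_t=0$, we have $V(\bar F_\rho)=\bar\Phi'(\rho)$. Integrating by parts and using Lemma 11.3,
$$\int R=\int\frac{\mathbf E\phi_\rho(T_m)}m-\frac{\bar\Phi(1/2)}2+\int\bar\Phi=\Big(\frac18-\frac14+\frac18\Big)V_\star+O(\gamma)=O(\gamma).$$
Together with (2) and (5), this proves (d). ∎

## C Proofs of Monotonicity and Optimal Rates

### C.1 The lower bound

**Proof of Theorem 6.** Let $\epsilon$ be twice the worst-case expected excess risk at sample size $n$. We may assume $\epsilon\le1/16$. It suffices to show that every positive $\alpha\in[8\epsilon,1/2]$ satisfies $\alpha\ge c\cdot r(d,n,\delta)$. The hypotheses of Proposition 3 hold for such $\alpha$, and we apply it twice.

*First application: $d$ points.* Let $D_t:=V(f_t)-V(f_{t-1})$. Let $\tau$ be the first $t>n$ at which $\mathbf P[D_t<0\mid\mathcal F_t]>1/4$. Then
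$$\tfrac14\mathbf P[\tau\le2n]\le\sum_{t=n+1}^{2n}\mathbf P[\tau=t,\ D_t<0]\le\delta.$$

Given $\mathcal F_t$, the variables $(1+\theta_i)/2$ are independent and have Beta laws with parameters at least $1$. Since $D_t$ is linear in $\theta$, its conditional law is log-concave. Let $\sigma_t$ be its conditional standard deviation. For $n<t<\tau$, Lemma 10.2 gives $\mathbf E[D_t\mid\mathcal F_t]\ge\sigma_t/9$. This also holds when $\sigma_t=0$, since then $D_t=0$. As $\{t<\tau\}\in\mathcal F_t$, the sum telescopes:
$$\mathbf E\sum_{t=n+1}^{2n}\mathbb I\{t<\tau\}\,\sigma_t\le9\,\mathbf E\big[V(f_{(\tau-1)\wedge2n})-V(f_n)\big]\le\frac{9\alpha}8.\tag{6}$$

Let $\hat\theta_t:=\mathbf E[\theta_{X_t}\mid\mathcal F_t]$, and let $\nu_t$ be the number of occurrences of $X_t$ in $X_{1:t}$. The posterior variance of $\theta_{X_t}$ is $(1-\hat\theta_t^2)/(\nu_t+\alpha^{-2})$. Put $\nu:=n/d+\alpha^{-2}$, and call $t$ *regular* if $\hat\theta_t^2\le1/2$ and $\nu_t\le4\nu$. At a regular time this variance is at least $1/(10\nu)$, so posterior independence gives
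$$|\Delta_t|\le d\sqrt{10\nu}\;\sigma_t.$$

By Jensen's and Markov's inequalities, $\mathbf P[\hat\theta_t^2>1/2]\le12\alpha^4$. The count $\nu_t$ has mean and variance at most $2\nu$, so Chebyshev's inequality gives $\mathbf P[\nu_t>4\nu]\le1/(2\nu)$. At irregular times and at $t=\tau$ we use $|\Delta_t|\le2$. With (6),
$$\mathbf E\sum_{t=n+1}^{\tau\wedge2n}|\Delta_t|\le\frac{9\alpha d}8\sqrt{10\nu}+24n\alpha^4+\frac n\nu+8\delta.$$
Proposition 3 now yields
$$\frac d\alpha\le C\big(\alpha\sqrt{dn}+n\alpha^4+d+\delta\sqrt n\big).$$
We consider which term on the right is largest, and note that $(d/n)^{1/5}\ge\min\{1,(d/n)^{1/4}\}$. This gives
$$\alpha\ge c\min\Big\{1,\ \Big(\frac dn\Big)^{1/4},\ \frac d{\delta\sqrt n}\Big\}.\tag{7}$$

*Second application: one point.* Put all the mass on one shattered point, so that Proposition 3 applies with $d=1$. Almost surely $\theta\ne0$. If the risk is monotone, the prediction at this point is then a monotone sequence in $[-1,1]$.

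Let $\tau$ be the first $t$ at which $\sum_{u=n+1}^t|\Delta_u|>2$. Then $\mathbf P[\tau\le2n]\le\delta$, and the stopped sum is at most $4$. Proposition 3 gives $1/\alpha\le C(1+\delta\sqrt n)$, that is,
$$\alpha\ge c\min\Big\{1,\frac1{\delta\sqrt n}\Big\}.\tag{8}$$
The larger of the two minima in (7) and (8) is at least $r(d,n,\delta)/2$. ∎

### C.2 Algorithm 1

**Proof of Theorem 7.** Order invariance is immediate. Let $e_k(h):=\sup_{t\ge n_k}|\widehat L_t(h)-L(h)|$. By Hoeffding's lemma,
$$\exp\big(\pm4xt(\widehat L_t(h)-L(h))-2tx^2\big)$$
is a supermartingale for each $x>0$. Ville's maximal inequality gives $\mathbf P[e_k(h)>x]\le2e^{-2n_kx^2}$. Since $\beta_k\le\sqrt{n_k}$, it follows that
$$\beta_k\,\mathbf Ee_k(h)\le\mathbf E\sinh(\beta_ke_k(h))\le C\beta_k/\sqrt{n_k}.\tag{9}$$

The *ideal run* uses the same seed, with $L$ in place of $\widehat L_t$. The risks of its successive incumbents never increase. It suffices to show that, with probability $1-\delta$, every iteration $k$ agrees with the ideal run for all $t\ge n_k$.

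Let $\pi(h)\propto e^{-\beta_kL(h)}$ be a probability vector, and let $A_\pm:=\sum_h\pi(h)e^{\pm\beta_ke_k(h)}$. The candidate $g_k$ is the same in all these runs if some $h$ satisfies
$$\xi_{k,h}\,e^{\beta_k(L(h)+e_k(h))}<\xi_{k,h'}\,e^{\beta_k(L(h')-e_k(h'))}\quad\text{for all }h'\ne h.$$
These events are disjoint for different $h$. Given the data, the event for $h$ has probability at least $\pi(h)e^{-\beta_ke_k(h)}/A_+$. Their union therefore has probability at least $A_-/A_+\ge1-(A_+-A_-)$. By (9), the candidates disagree with probability $O(\beta_k/\sqrt{n_k})$.

The ideal candidate $g$ and the ideal incumbent $h$ are independent of the data and of $U_k$. The empirical and ideal tests on this pair can differ only if $U_k/\beta_k$ is within $e_k(g)+e_k(h)$ of $L(h)-L(g)$. By (9), this also has probability $O(\beta_k/\sqrt{n_k})$. For large $C_2$, the two probabilities sum to at most $\delta_k$. A union bound and induction on $k$ prove monotonicity.

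For the rate, let $k=k(n)$. The output satisfies $\widehat L_n(\hat h)\le\widehat L_n(g_k)+1/\beta_k$. Given the data, $g_k$ has the Gibbs law proportional to $e^{-\beta_k\widehat L_n}$, whose mean empirical risk is at most $\min_h\widehat L_n(h)+\ln|\mathcal H|/\beta_k$. Finally, $\mathbf E\max_h|\widehat L_n(h)-L(h)|\le C\sqrt{\ln(2|\mathcal H|)/n}$. Adding these bounds gives the claim. ∎

### C.3 Algorithm 2

**Proof of Theorem 8.** Order invariance is again immediate. Let $v:=\min\{V_\star,1/2\}$. Since $\mathcal H$ contains the constants, $V_\star\ge|\mathbf EY|\ge0$, and so $v\le V_\star\le2v$. In epochs with $\gamma_k>1$, put $B_t:=0$ and let $\mathcal E_k$ be the sure event. We use only two properties of $B_t$:

- **(B1)** On $\mathcal E_k$, we have $|B_t-v|\le C\eta_k$ throughout epoch $k$.
- **(B2)** The probability that $\mathcal E_k$ holds but $B_t$ varies within some block of epoch $k$ is at most $\delta_k$.

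Property (B1) follows from Proposition 4(a). For (B2), note that $\mathbf EW_t$ is constant over the epoch. On $\mathcal E_k$, the value $B_t$ can vary only if $\mathbf EW_t/\zeta_k+U$ is within $w_k/\zeta_k=\delta_k/2$ of an integer, which has probability $\delta_k$.

With probability at least $1-2\sum_k\delta_k\ge1-\delta$, every $\mathcal E_k$ holds and $B_t$ is constant on every block. We prove monotonicity on this event. Call $t$ *open* if $B_t\ge2c_t$. All implied constants below are independent of $A$ once $A$ is large enough.

*Step 1: the output at an open time.* Write $\gamma,\eta$ for the parameters of the current epoch. By (1), $c_t\ge A\eta$. With (B1), this gives
$$V_\star\ge v\ge A\eta\ge A\gamma,\qquad B_t\le2V_\star.\tag{10}$$

We have $\mathcal S[\psi](s)=\int s^{-1}\kappa(\rho/s)\psi(\rho)\,d\rho$. Hence $\mathcal S[\psi]$ and its first two derivatives are $O(\int|\psi|)$ on $I$. Moreover, $\mathcal S$ preserves positivity and $\mathcal S[\rho](s)=s$. Let $Q_t:=\mathcal S[\rho G_t]$. Proposition 4(a,b) gives, uniformly on $I$,
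$$P_t(s)=sV_\star+O(\gamma),\quad P_t'=V_\star+O(\gamma),\quad P_t''=O(\gamma),\quad |Q_t|+|Q_t'|=O(\gamma^2).\tag{11}$$

The level $B_t/4$ is within $O(\eta)$ of $[V_\star/8,V_\star/4]$. By (10) and (11), the root $s_t\in I$ exists and is unique. Also $4s_tP_t'(s_t)=B_t+O(\gamma)\ge B_t-c_t$, and $|\mathcal S[\rho F_{t,\rho}](s)|\le s$. So $|f_t|\le1$, and the algorithm returns the function in its Step 4.

By linearity of $V$ and the definition of $G_t$,
$$V\big(\mathcal S[\rho F_{t,\rho}](s)\big)=\mathcal S[\rho\Phi_t'](s)+Q_t(s)=sP_t'(s)+Q_t(s).$$
Thus
$$V(f_t)=\frac{B_t-c_t}{4s_t}\big(1+q_t(s_t)\big),\qquad q_t(s):=\frac{Q_t(s)}{sP_t'(s)}.\tag{12}$$
By (10) and (11), both $q_t$ and $q_t'$ are $O(\gamma^2/V_\star)=O(\gamma)$. In particular $V(f_t)>0$.

Finally, $B_t/(4s_t)=P_t(s_t)/s_t=V_\star+O(\gamma)$. Since $c_t\le B_t/2$, property (B1) gives $c_tV_\star/B_t=c_tV_\star/v+O(\eta)$. Therefore
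$$V(f_t)=V_\star\Big(1-\frac{c_t}v\Big)+O(\eta).\tag{13}$$

*Step 2: closed times and ends of blocks.* If $t$ is not open, then $V(f_t)=0\le V(f_{t+1})$ by Step 1.

Suppose that $t$ is open and ends a block. Then $c_t-c_{t+1}\ge A\eta$, and $\eta_{k(t+1)}=O(\eta)$. By (B1), $B_{t+1}\ge2c_t-O(\eta)\ge2c_{t+1}$, so $t+1$ is open. By (13),
$$V(f_{t+1})-V(f_t)\ge A\eta-O(\eta)\ge0.$$

*Step 3: inside a block.* Suppose that $t$ is open and $t+1$ is in the same block. Then $B_{t+1}=B_t=:B$, so $t+1$ is open. Write $s:=s_t$, $s':=s_{t+1}$ and $\Gamma:=sP_t'(s)\ge cV_\star$. Let $\Delta P:=P_{t+1}-P_t$ and $\Delta Q:=Q_{t+1}-Q_t$. By Proposition 4(c), these functions and their derivatives are $O(1/t)$. We bound the change in the logarithm of each factor in (12).

For the first factor, (1) and (10) give
$$\ln\frac{B-c_{t+1}}{B-c_t}\ge\frac{c_t-c_{t+1}}B\ge\frac{A\gamma}{2tV_\star}.\tag{14}$$

For the second, $P_{t+1}(s')=P_t(s)$ implies $s-s'=\Delta P(s)/P_{t+1}'(\tilde s)$ for some $\tilde s$ between $s$ and $s'$. Hence $|s-s'|=O(1/(tV_\star))$. By (10) and (11), $P_{t+1}'(\tilde s)=P_t'(s)+O(1/t)$. Since $\gamma^2\ge1/t$, we also have $1/(tV_\star)\le\gamma$. Therefore
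$$\ln\frac s{s'}\ge\frac{s-s'}s=\frac{\Delta P(s)}\Gamma+O\Big(\frac1{t^2V_\star^2}\Big)=\frac{\Delta P(s)}\Gamma+O\Big(\frac\gamma{tV_\star}\Big).\tag{15}$$

For the third, $q_{t+1}(s')-q_{t+1}(s)=O(\gamma/(tV_\star))$, while
$$q_{t+1}(s)-q_t(s)=\frac{\Delta Q(s)}\Gamma+\frac{Q_{t+1}(s)}s\Big(\frac1{P_{t+1}'(s)}-\frac1{P_t'(s)}\Big)=\frac{\Delta Q(s)}\Gamma+O\Big(\frac{\gamma^2}{tV_\star^2}\Big).$$
The total change in $q$ is $O(1/(tV_\star))$, and the derivative of $\ln(1+q)$ is $1+O(\gamma)$ in the relevant range. Hence
$$\ln\frac{1+q_{t+1}(s')}{1+q_t(s)}=\frac{\Delta Q(s)}\Gamma+O\Big(\frac\gamma{tV_\star}\Big).\tag{16}$$

By Proposition 4(d), $\Delta P+\Delta Q=\mathcal S[\Delta\Phi_t+\rho\,\Delta G_t]\ge-C\gamma/t$. Adding (14), (15) and (16), we find that for large $A$,
$$\ln\frac{V(f_{t+1})}{V(f_t)}\ge\Big(\frac A2-C\Big)\frac\gamma{tV_\star}\ge0.$$
This proves monotonicity.

*Step 4: the rate.* Let $k=k(n)$ and assume only that $\mathcal E_k$ holds. If $n$ is open, (13) gives $V_\star-V(f_n)=O(c_n)$. Otherwise $V(f_n)=0$, and (B1) gives $V_\star\le2v=O(c_n)$. The expected excess risk is thus $O(c_n+1/n)$. Since $c_n\le2A\sum_{j\ge k}\eta_j$, the stated rate follows. ∎

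**Proof of Theorem 5.** The lower bound is Theorem 6 for the class of all labelings of $d$ points. The upper bound is trivial if $\delta\sqrt n\le1$. Otherwise $\ln(2n/\delta)=O(\ln(2n))$. A class of size $2^d$ has VC dimension at most $d$, so we may use the better of Theorems 7 and 8. ∎

## D Risk Monotonicity without a Seed

Algorithm 2 uses its seed only to place a rounding grid away from $\mathbf EW_t$. Without a seed, we shift the grid from one block to the next. Then only one short block per epoch is dangerous, and the randomness of the labels makes a crossing during that block unlikely.

**Proof of Theorem 9.** Let $M_k$ be the least power of two that is at least $\min\{n_k,\,C_3\lambda_k/\delta_k^2\}$, for a large absolute constant $C_3$. Split epoch $k$ into $M_k$ equal blocks, indexed by $j=0,\dots,M_k-1$. Set $\zeta_k:=3M_kw_k$, and define $\eta_k$ and $c_t$ by (1). In block $j$, round according to
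$$[x]_j:=\zeta_k\lfloor x/\zeta_k+j/M_k\rfloor.$$

Let $\bar Y_t:=\frac1t\sum_{i\le t}Y_i$. By McDiarmid's inequality, we may also require on $\mathcal E_k$ that $\bar Y_t$ and $W_t+2\bar Y_t$ stay within $w_k$ of their means. If $\gamma_k>1$ or $\zeta_k+w_k>1/12$, put $B_t:=0$, for which (B1) and (B2) are trivial. Otherwise, put
$$B_t:=\begin{cases}1/2&\text{if }|[\bar Y_t]_j|\ge2/3,\\ \min\{1/2,\ [W_t+2\bar Y_t]_j-2[\bar Y_t]_j\}&\text{otherwise.}\end{cases}$$
We run Algorithm 2 with this $B_t$ and verify the two properties.

*Property (B1).* In the first case of the definition, $V_\star\ge|\mathbf EY|\ge1/2$, so $B_t=v$. In the second, $B_t$ is within $3\zeta_k$ of $\min\{1/2,W_t\}$, and Proposition 4(a) applies.

*Property (B2).* If $M_k=n_k$, the blocks are single times. If $|\mathbf EY|\ge3/4$, then on $\mathcal E_k$ we have $B_t=1/2$ throughout the epoch. Assume that neither holds, and let $H_t$ be either $\bar Y_t$ or $W_t+2\bar Y_t$.

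The discontinuities of all the maps $[\cdot]_j$ are distinct and spaced $3w_k$ apart. At most one of them lies within $w_k$ of $\mathbf EH_t$. On $\mathcal E_k$, the rounded value of $H_t$ can therefore vary only within one deterministic block, by crossing one deterministic level.

Within the epoch, $H_t$ is a U-statistic with a fixed kernel, and hence a reverse martingale. By (2), its increments are at most $6/t$ in absolute value. By Azuma's inequality, except with probability $\delta_k/4$, it stays throughout the dangerous block within
$$\varpi:=C\sqrt{\lambda_k/(M_kn_k)}$$
of its value at the first time $t$ of that block.

It remains to bound the probability that $H_t$ is within $\varpi$ of the level. We use the antichain argument of [7]. Let $D^\pm$ be the laws of $Z$ given $Y=\pm1$. Each label has probability at least $1/8$, so
$$D=\tfrac14\cdot\tfrac12(D^++D^-)+\tfrac34D'$$
for some distribution $D'$. Generate each sample from the first component by drawing one example from each of $D^\pm$ and choosing between them with a fair bit. Condition on everything except these $b\sim\mathrm{Bin}(t,1/4)$ bits.

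Switching a bit from the negative to the positive example raises $\bar Y_t$ by $2/t$ and changes $W_t$ by at most $2/t$. It therefore raises $H_t$ by at least $2/t$. The bit patterns that place $H_t$ in a given half-open interval of length $2/t$ thus form an antichain. By Sperner's theorem, their probability is at most $2^{-b}\binom b{\lfloor b/2\rfloor}\le(b+1)^{-1/2}$, whose mean is at most $2/\sqrt t$.

Consequently, $H_t$ is within $\varpi$ of the level with probability
$$O\big((1+t\varpi)/\sqrt t\big)=O\big(\sqrt{\lambda_k/M_k}\big).$$
This is at most $\delta_k/4$ for large $C_3$. Summing over the two choices of $H_t$ proves (B2).

*Conclusion.* The proof of Theorem 8 now applies unchanged, with
$$c_n\le2A\sum_{k\ge k(n)}M_k\eta_k.$$
The theorem is trivial unless $\delta^{-2}n^{-1/4}\le1$. In that case the last sum is
$$\widetilde O\big(\delta^{-2}(d/n)^{1/4}+\delta^{-4}n^{-1/2}\big)=\widetilde O\big(\delta^{-2}(d/n)^{1/4}\big).\qquad∎$$
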